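# ε-Optimality and Error Rates of Distributed Learning Automata for Stochastic Shortest Paths in Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beigy and Meybodi stated that one of their distributed learning automata algorithms finds the shortest path of a stochastic graph with probability tending to one as the step length $a$ tends to zero. They gave a detailed argument for one graph with five nodes. We study this statement on all finite acyclic graphs with a unique shortest path and independent positive edge lengths of finite mean. Their algorithm can fail with probability tending to one, but it is ε-optimal under a stochastic ordering condition. If in addition the lengths have exponential moments and the path lengths overlap, its error probability obeys a dichotomy. It is $a^{\Theta(1)}$ when a side route rejoins the shortest path at or before a decision node, and $\exp(-\Theta(1/a))$ otherwise. The power of $a$ can be arbitrarily small. When their step rule is combined with their rule of averaging edge samples, no ordering is needed: the combination is ε-optimal, and for bounded lengths its error probability is $\exp(-\Omega(1/a))$. This last result extends to directed graphs with cycles by using one automaton for each node and hop count.

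*Keywords:* Distributed learning automata, stochastic shortest path, ε-optimality, dynamic threshold, stochastic order

## 1. Introduction

When the edge lengths of a graph are random and their distributions are unknown, a path of least expected length has to be found by sampling. Beigy and Meybodi [1] proposed to place a learning automaton at every node. The automata choose a path edge by edge, and they are rewarded when its length does not exceed the average of the earlier lengths. Theorem 1 of [1] states that Algorithm 4 of that paper is ε-optimal: its probability of not converging to the shortest path vanishes with the step length. Three questions arise.

1. On which graphs, and for which distributions, is this statement true?
2. How fast does the error probability vanish?
3. Can one guarantee hold for all distributions of finite mean?

Earlier results on networks of automata can be grouped by the shape of the network. For trees in a stationary environment, Thathachar and Ramakrishnan [2] proved ε-optimality, and the step rule of Algorithm 4 is theirs. Later work on trees includes pursuit hierarchies [3] and hierarchies without a broadcast response [4]. For more general networks, the differential equation method of Thathachar and Phansalkar [5] gives convergence to local optima.

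For stochastic graphs, [1] gives a general outline and a calculation for one graph. That calculation assumes that a path of smaller mean has a smaller limiting penalty probability. Mollakhalili Meybodi and Meybodi [6] follow the same scheme for an extended model and rely on a similar comparison. We know of no complete proof for networks in which routes merge and the threshold moves. Bandit algorithms such as [7] learn shortest paths by a different method, which solves a global optimization problem at each stage. We do not compare sample efficiency with them.

In this paper we answer the three questions for acyclic graphs with a unique shortest path and independent positive lengths of finite mean. We call Algorithm 4 of [1] *Algorithm A*. *Algorithm B* has the same steps but scores a path by averaged edge samples, as in Algorithm 5 of [1]. The possibility of combining modifications is mentioned in [1], but this combination is not analysed there.

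- Algorithm B is ε-optimal on every such graph. For bounded lengths its error probability is at most $C\exp(-c/a)$ (Theorem 1). A layered network extends this to graphs with cycles (Corollary 1).
- Algorithm A is ε-optimal on every *ordered* graph (Theorem 2). If two competing distributions are not stochastically ordered, they can be placed in a graph on which it fails with probability tending to one (Theorem 3). Thus Theorem 1 of [1] needs an additional hypothesis.
- On ordered, *overlapping* graphs with exponential moments, the error probability of Algorithm A is polynomial in $a$ if the shortest path has a *junction*, and exponentially small otherwise (Theorem 2). No positive power of $a$ works for all such graphs (Theorem 4).

The italicized terms are defined in Section 2. Three ideas come from earlier work. The exponential supermartingale of Lemma 1 is due to Norman [8]; see also [9]. The use of the logarithm of the optimal probability, with a sum that telescopes along the optimal path, is modelled on the analysis of natural policy gradient [10]. The loss of an action whose selection probabilities have a small sum is the failure mechanism studied for two actions in [11].

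Section 2 describes the model. Section 3 presents the algorithms and proves the two main theorems. Section 4 gives examples that show their limits, and Section 5 concludes.

## 2. Stochastic Graphs and Networks of Learning Automata

### 2.1. Stochastic Graph

Let $G=(V,E)$ be a finite acyclic directed graph with $n$ nodes, source $s$ and destination $t$. Parallel edges are allowed. Every node and edge lies on an $s$–$t$ path, and there are $r\ge2$ such paths. The letter $\pi$ always denotes an $s$–$t$ path. A *prefix* is a path starting at $s$, possibly empty. We write $\sigma\to v$ if the prefix $\sigma$ ends at $v$. At most $r$ prefixes end at any node.

The $j$th traversal of an edge $e$ has length $X_{e,j}>0$. These variables are independent. For each $e$ they have a common distribution with finite mean $\mu_e$. For any path $\zeta$, let $\ell(\zeta)=\sum_{e\in\zeta}\mu_e$, and let $F_\zeta$ be the distribution function of its random length.

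As in [1], the shortest path $\pi^*$ is assumed unique. Put
$$\ell^*=\ell(\pi^*),\qquad \Delta=\min_{\pi\ne\pi^*}\ell(\pi)-\ell^*,\qquad \Lambda=\max_\pi\ell(\pi)-\ell^* .$$
The nodes of $\pi^*$ are $s=v_0,\dots,v_I=t$, and $e_i$ is its edge from $v_i$ to $v_{i+1}$. Its parts before and after $v_i$ are $\sigma_i^*$ and $\pi_i^*$.

**Definition 1.** The graph is *ordered* if

(a) $F_{\pi_i^*}\ge F_\zeta$ everywhere, for each $i$ and each path $\zeta$ from $v_i$ to $t$; and

(b) for some $\beta\in(0,\min\{1,\Delta\}]$, we have $F_{\pi^*}(x)-F_\pi(x)\ge\beta$ for all $\pi\neq\pi^*$ and $x\in[\ell^*-\beta,\ell(\pi)]$.

It is *overlapping* if the length of every $s$–$t$ path is less than $\ell^*$ with positive probability. A *junction* is a node of $\pi^*$ that has at least two outgoing edges and at which at least two prefixes end.

For example, gamma lengths with a common scale make every graph of the above kind ordered and overlapping.

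### 2.2. Learning Automata

A learning automaton draws an action from a probability vector $p$. Under the linear reward-inaction scheme $L_{R-I}$ with step length $\alpha$, a reward for action $e$ replaces $p(f)$ by $(1-\alpha)p(f)+\alpha\mathbf 1\{f=e\}$. A penalty changes nothing.

**Lemma 1.** *Let $u_k\in[0,1]$ be an adapted process. Given the past, suppose that it moves to $(1-a)u_k+a$ with probability $u_kA_k$, moves to $(1-a)u_k$ with probability $(1-u_k)B_k$, and otherwise stays, where $A_k,B_k\in[0,1]$. Let $J\le\tau$ be stopping times with $B_k-A_k\ge\beta>0$ for $J\le k<\tau$. Given the past at $J$, the probability that $u_k\ge u_J+w$ for some $k\in[J,\tau]$ is at most $\exp(-\beta w/a)$.*

**Proof.** For $J\le k<\tau$, the variable $(u_{k+1}-u_k)/a$ lies in $[-1,1]$. Its conditional mean is at most $-\beta u_k(1-u_k)$, and its conditional second moment is at most $u_k(1-u_k)$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, the process $\exp(\beta u_{k\wedge\tau}/a)$ is a supermartingale. Apply the maximal inequality. ∎

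### 2.3. Distributed Learning Automata

Each node other than $t$ carries an automaton whose actions are its outgoing edges. Let $p_k(e)$ be the probability of edge $e$ at stage $k$. The initial probabilities are fixed and positive, with minimum $p_{\min}$. For any path $\zeta$ put $q_k(\zeta)=\prod_{e\in\zeta}p_k(e)$, and write $q_k^*=q_k(\pi^*)$.

When a path is rewarded, its automata are updated from $s$ towards $t$. The source uses step length $a\in(0,1)$. Each later automaton uses the preceding step length divided by the updated probability of the preceding edge. This is equation (7) of [1]. The automaton at the end of the prefix $\sigma$ therefore uses the step length $a/q_{k+1}(\sigma)$.

Throughout, $b=a/(1-a)$ and $k_0=\lfloor1/b\rfloor$. The positive constants $c,C$ may change from line to line and never depend on $a$. Estimates are asserted for all sufficiently small $a$.

## 3. The Algorithms and Their Convergence

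Start with $T_0=0$ and repeat the following for $k=0,1,2,\dots$

1. Draw an $s$–$t$ path $\omega_k$ edge by edge from $p_k$, and sample its edges.
2. Compute its score $S_k$.
   - **Algorithm A:** add the lengths just sampled.
   - **Algorithm B:** add, over the edges of $\omega_k$, the average of all samples of that edge, including the current one.
3. If $S_k\le T_k$, reward $\omega_k$ as in Section 2.3. Otherwise leave the probabilities unchanged.
4. Set $T_{k+1}=(S_0+\dots+S_k)/(k+1)$.

The threshold is the running average of the pseudocode in [1], and equality is rewarded as in its text. Algorithm 4 also disables edges leading to visited nodes, which has no effect in an acyclic graph. As in Theorem 1 of [1], no stopping rule is applied. Let $\mathrm{Err}_A(a)$ and $\mathrm{Err}_B(a)$ be the probabilities that $q_k^*$ does not converge to 1.

Let $\mathcal F_k$ be the history before stage $k$. For Algorithm B we also include all the variables $X_{e,j}$ in $\mathcal F_0$. In both cases $\omega_k$ has conditional distribution $q_k$. Let $d_k(\pi)$ be the conditional probability of a reward if $\pi$ is drawn. For Algorithm A it equals $F_\pi(T_k)$, and for Algorithm B it is 0 or 1. Put
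$$m_k=\mathbf E[\ell(\omega_k)\mid\mathcal F_k],\qquad M_k=\frac1k\sum_{j<k}m_j\ \ge\ \ell^* .$$
We call the lengths *light* if they are bounded, in the case of Algorithm B, or if each has a finite exponential moment of some positive order, in the case of Algorithm A.

Three lemmas precede the main results.

**Lemma 2.** *Suppose that a path beginning with $\sigma e$ is rewarded at stage $k$, where $\sigma\to v$. The step length at $v$ is $b/(q_k(\sigma)+b)\ge a$, and for each edge $f$ leaving $v$,*
$$p_{k+1}(f)=\frac{q_k(\sigma)p_k(f)+b\,\mathbf 1\{f=e\}}{q_k(\sigma)+b}.\tag{1}$$
*If there is no junction, every reward gives $q^*_{k+1}=(1-a)q_k^*+a\mathbf 1\{\omega_k=\pi^*\}$.*

**Proof.** The identity $q_{k+1}(\sigma)=(1-a)q_k(\sigma)+a$ holds for the empty prefix. If it holds for $\sigma$, it gives the stated step length and (1), and multiplication gives the identity for $\sigma e$.

This also proves the last claim when $\omega_k=\pi^*$. If $\omega_k$ first leaves $\pi^*$ at $v_i$, then (1) gives $q_{k+1}(\sigma^*_{i+1})=(1-a)q_k(\sigma^*_{i+1})$. In the absence of junctions, any later automaton of $\pi^*$ visited by $\omega_k$ has only one action. ∎

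**Lemma 3.** *For $H>0$ let $\kappa(H)=(p_{\min}\exp(-rH-1))^n$. With probability at least $1-\exp(-2\kappa(H)^2/(bH))$, we have $q_k(\pi)\ge\kappa(H)$ for all $\pi$ and all $k\le H/b$. Also, for each fixed $k$, with probability at least $1/2$ we have $q_k(\pi)\ge(p_{\min}\exp(-2rbk))^n$ for all $\pi$.*

**Proof.** Put $W_j=b/q_j(\omega_j)$, so that $\mathbf E[W_j\mid\mathcal F_j]=br$. By (1), no $\log p_j(f)$ decreases by more than $W_j$ at stage $j$. Markov's inequality gives the second claim.

Let $\nu$ be the first stage at which some path has probability below $\kappa(H)$. For $j<\nu$ we have $0\le W_j\le b/\kappa(H)$. If $\nu\le H/b$, then $\sum_{j<\nu}(W_j-br)>1$. The Azuma–Hoeffding inequality gives the first claim. ∎

Let $Z_{e,j}=|(X_{e,1}+\dots+X_{e,j})/j-\mu_e|$. Define $\mathcal G(N,\delta)$ to be the event that $|T_k-M_k|\le\delta$ for all $k\ge N$, and $Z_{e,j}\le\delta/n$ for all $e$ and all $j\ge N$.

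**Lemma 4.** *For each $\delta>0$, the probability that $\mathcal G(N,\delta)$ fails tends to zero as $N\to\infty$. For light lengths it is at most $C\exp(-cN)$. Both statements are uniform over $a$ and over all rules that draw $\omega_k$ from an $\mathcal F_k$-measurable distribution.*

**Proof.** Each edge is traversed at most $k$ times in $k$ stages. Hence
$$k|T_k-M_k|\le\Big|\sum_{j<k}(\ell(\omega_j)-m_j)\Big|+\sum_eR_{e,k},$$
where $R_{e,k}=\max_{j\le k}jZ_{e,j}$ for Algorithm A and $R_{e,k}=\sum_{j\le k}Z_{e,j}$ for Algorithm B. The first sum is a martingale with increments bounded by $\Lambda$, so the Azuma–Hoeffding inequality applies to it. The variables $Z_{e,k}$ and $R_{e,k}/k$ depend only on the $X_{e,j}$, and they tend to zero by the strong law.

With exponential moments, Chernoff's bound gives $\mathbf P(\max_{j\le k}jZ_{e,j}>\epsilon k)\le2k\exp(-ck)$ for each $\epsilon>0$. If the lengths are at most $U$, we also have $\sum_{j\le k}Z_{e,j}\le\epsilon Uk+k\max_{\epsilon k<j\le k}Z_{e,j}$, and Hoeffding's inequality controls the maximum. Sum these bounds over $k\ge N$. ∎

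**Theorem 1.** *On every graph of Section 2.1, $\mathrm{Err}_B(a)\to0$ as $a\to0$. More precisely, for each $\eta>0$ there is $H$ such that the following event has probability tending to one: at all stages $k\ge H/a$ we have $q_k^*\ge1-\eta$ and no path other than $\pi^*$ is rewarded, and $q_k^*\to1$. For bounded lengths this event fails with probability at most $C\exp(-c/a)$.*

**Corollary 1.** *Take any finite directed graph, with or without cycles, that has a unique shortest path and edge lengths as in Section 2.1. The conclusions of Theorem 1 hold for Algorithm B run with one automaton for each node and hop count.*

**Theorem 2.** *On every ordered graph of Section 2.1, $\mathrm{Err}_A(a)\to0$ as $a\to0$. If the lengths also have exponential moments, the following hold.*

*(i) $\mathrm{Err}_A(a)\le Ca^{\beta/(32nr)}$.*

*(ii) If there is no junction, then $\mathrm{Err}_A(a)\le C\exp(-c/a)$. If the graph is moreover overlapping, then $\mathrm{Err}_A(a)\ge\exp(-C/a)$.*

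*(iii) If there is a junction and the graph is overlapping, then $\mathrm{Err}_A(a)\ge a^C$.*

In a tree, Lemma 2 reduces the network to a single automaton. When routes merge, this reduction fails, because one automaton is trained through many prefixes. The next lemma shows that the resulting errors cancel along $\pi^*$.

Call stage $k$ *aligned* if $d_k(\sigma\pi_i^*)\ge d_k(\sigma\zeta)$ for every $i$, every $\sigma\to v_i$ and every path $\zeta$ from $v_i$ to $t$. For Algorithm A on an ordered graph all stages are aligned, since convolution preserves the inequality in Definition 1(a). Put
$$\rho_k=\sum_\pi q_k(\pi)\big(d_k(\pi^*)-d_k(\pi)\big).$$
For $\sigma\to v$, let $D_k(\sigma)=\sum_\zeta q_k(\zeta)d_k(\sigma\zeta)$, where the sum runs over paths from $v$ to $t$.

**Lemma 5.** *Suppose that $q_k(\pi)\ge\kappa$ for all $\pi$. Then $|\log q^*_{k+1}-\log q_k^*|\le nb/\kappa$. If stage $k$ is also aligned, then*
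$$\mathbf E[\log q^*_{k+1}-\log q_k^*\mid\mathcal F_k]\ge b\rho_k-\frac{nrb^2}{2\kappa}.$$

**Proof.** We omit the index $k$. By (1), a rewarded path that reaches $v_i$ through $\sigma$ changes $\log p(e_i)$ by
$$\mathbf 1\{e_i\in\omega\}\log\Big(1+\frac b{q(\sigma e_i)}\Big)-\log\Big(1+\frac b{q(\sigma)}\Big).$$
Both terms lie in $[0,b/\kappa]$, which proves the first claim. The first term occurs with probability $q(\sigma e_i)D(\sigma e_i)$ and the second with probability $q(\sigma)D(\sigma)$. Since $b-b^2/(2x)\le x\log(1+b/x)\le b$, the expected change of $\log p(e_i)$ is at least
$$b\sum_{\sigma\to v_i}\big(D(\sigma e_i)-D(\sigma)\big)-\frac{rb^2}{2\kappa}.$$

For $\sigma\to v_i$ put $g(\sigma)=d(\sigma\pi_i^*)-D(\sigma)$, and let $\Gamma_i=\sum_{\sigma\to v_i}g(\sigma)$. Then $D(\sigma e_i)-D(\sigma)=g(\sigma)-g(\sigma e_i)$. Alignment gives $g\ge0$, and the paths $\sigma e_i$ are distinct prefixes ending at $v_{i+1}$. The displayed sum is therefore at least $\Gamma_i-\Gamma_{i+1}$. Add over $i$, and use $\Gamma_0=\rho$ and $\Gamma_I=0$. ∎

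**Lemma 6.** *Consider Algorithm B, or Algorithm A on an ordered graph, and let $\eta\in(0,1)$. There is a constant $H$ such that, with $K=\lfloor H/b\rfloor$, the following hold on an event $\Omega$:*

*(i) $q_K^*\ge1-\eta$ and $M_K\le\ell^*+\eta$;*

*(ii) $|T_k-M_k|\le\eta$ for all $k\ge K$;*

*(iii) for Algorithm B, at every stage $k\ge K$ the score that any path $\pi$ would receive is within $\eta$ of $\ell(\pi)$.*

*Here $\mathbf P(\Omega^c)\to0$ as $a\to0$, and $\mathbf P(\Omega^c)\le C\exp(-c/a)$ for light lengths.*

**Proof.** For Algorithm B put $\beta=1$. Choose constants in the following order:
$$w=\kappa(1)\exp(-1),\qquad\theta=\frac{\eta}{3+6/\Delta},\qquad\delta=\min\Big\{\frac{w\theta}4,\frac\Delta3\Big\}.$$
Next take $H_1\ge2$ with $\Lambda\log(1/w)/(\beta H_1)\le\theta$. Finally take $H$ with $(w\theta/2)\log(H/H_1)>\Lambda+\theta$. Put $N=\lfloor\kappa(1)k_0/2\rfloor$.

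Let $\Omega$ be the intersection of these events:

- the events in the first claim of Lemma 3 for the horizons $1$ and $H$;
- each edge is traversed at least $N$ times before stage $k_0$;
- $\mathcal G(N,\delta)$;
- the martingale part of $\log q_k^*$, stopped when some path probability first falls below $\kappa(H)$, stays within $\theta/4$ of zero up to stage $K$.

On the first event, each edge has conditional probability at least $\kappa(1)$ of being traversed at each stage before $k_0$. The martingale in the last event has $O(1/b)$ increments of size $O(b)$, by Lemma 5. Lemmas 3 and 4 and the Azuma–Hoeffding inequality now give the claims about $\mathbf P(\Omega^c)$. From here on we argue on $\Omega$.

*Step 1: $q_k^*$ is almost monotone.* For $k\ge k_0$ we have $|T_k-M_k|\le\delta$, and all possible scores of Algorithm B are within $\delta$ of the true means. This proves (ii) and (iii).

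If $\zeta\ne\pi_i^*$ runs from $v_i$ to $t$, then $\ell(\zeta)\ge\ell(\pi_i^*)+\Delta$. As $2\delta<\Delta$, all stages $k\ge k_0$ are aligned for Algorithm B too. In particular every term of $\rho_k$ is nonnegative. Since $Kb^2=O(b)$, Lemma 5 gives
$$\log q_k^*-\log q_j^*\ge b\sum_{j\le i<k}\rho_i-\theta\qquad(k_0\le j\le k\le K).\tag{2}$$
Taking $j=k_0$, we obtain
$$q_k^*\ge w\quad(k_0\le k\le K),\qquad b\sum_{k_0\le k<K}\rho_k\le\log(1/w).\tag{3}$$

*Step 2: the threshold descends.* Put $y_k=M_k-\ell^*\in[0,\Lambda]$. Suppose that $k_0\le k<K$ and $y_k\ge\theta$, so that $T_k\ge\ell^*+\delta$.

Every path with $\ell(\pi)>T_k+\delta$ satisfies $d_k(\pi^*)-d_k(\pi)\ge\beta$. For Algorithm A this is Definition 1(b). For Algorithm B we have $d_k(\pi^*)=1$ and $d_k(\pi)=0$. These paths therefore have total probability at most $\rho_k/\beta$. Every other path has $\ell(\pi)-\ell^*\le y_k+2\delta$, and $\pi^*$ has probability at least $w$. Thus
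$$m_k-\ell^*\le(1-w)(y_k+2\delta)+\Lambda\rho_k/\beta\le y_k-w\theta/2+\Lambda\rho_k/\beta .$$
It follows that
$$y_{k+1}-y_k=\frac{m_k-\ell^*-y_k}{k+1}\le\frac{-w\theta/2+\Lambda\rho_k/\beta}{k+1}.\tag{4}$$

Let $k_1=\lceil H_1/b\rceil$. By (3), the terms containing $\rho_k$ in (4) add up to at most $\theta$ over $k_1\le k<K$. If $y_k\ge\theta$ throughout this range, then
$$y_K\le\Lambda+\theta-(w\theta/2)\big(\log(H/H_1)-o(1)\big)<0,$$
which is impossible. Take the last $k$ in this range with $y_k<\theta$. Then $y_{k+1}\le\theta+\Lambda/k_1\le2\theta$, and (4) gives $y_K\le3\theta\le\eta$.

*Step 3: $q_K^*$ is close to one.* Since $\Delta(1-q_j^*)\le m_j-\ell^*$, we have $\sum_{j<K}(1-q_j^*)\le3\theta K/\Delta$. As $K\ge2k_0$, some $j\in[k_0,K)$ satisfies $1-q_j^*\le6\theta/\Delta$. By (2), $q_K^*\ge q_j^*-\theta\ge1-\eta$. ∎

**Proof of Theorem 1.** We may assume that $\eta<1$ and $(\Lambda+3)\eta<\Delta$. On the event $\Omega$ of Lemma 6 we show by induction that, for $k\ge K$,
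$$q_k^*\ge1-\eta,\qquad M_k\le\ell^*+(\Lambda+1)\eta .$$
If these hold at stage $k$, then $T_k\le\ell^*+(\Lambda+2)\eta<\ell^*+\Delta-\eta$. No path other than $\pi^*$ can then be rewarded, so $q^*_{k+1}\ge q_k^*$. Also $m_k\le\ell^*+\Lambda\eta$, and $M_{k+1}$ is a convex combination of $M_k$ and $m_k$. This completes the induction.

Each reward of $\pi^*$ multiplies $1-q_k^*$ by $1-a$. Suppose that there are only finitely many such rewards. Then $p_k$ is eventually constant with positive entries, so $m_k$ is eventually a constant $m>\ell^*$. By Lemma 4, $T_k\to m$ almost surely. The path $\pi^*$ is almost surely drawn infinitely often, and its scores tend to $\ell^*$. It is then rewarded infinitely often, a contradiction. Hence $q_k^*\to1$ almost surely on $\Omega$. ∎

The exponential order cannot be improved in general. Take two parallel edges with constant lengths 1 and 2. The longer edge is drawn forever with probability $(1-q_0^*)\prod_{j\ge0}(1-q_0^*(1-a)^j)\ge\exp(-C/a)$.

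**Proof of Corollary 1.** Form a graph with the node $t$ and the nodes $(v,j)$, where $v\ne t$ and $0\le j\le n-2$. Each edge from $u\neq t$ to $v$ gives edges from $(u,j)$ to $(v,j+1)$ where that node exists, or to $t$ if $v=t$. Each copy keeps its own sample average. Delete everything that is not on a path from $(s,0)$ to $t$.

The new graph is acyclic. Its paths correspond to the walks from $s$ that first reach $t$ within $n-1$ steps. Since all means are positive, its unique shortest path corresponds to $\pi^*$. Apply Theorem 1; if only one path remains, there is nothing to prove. ∎

Algorithm A needs two more lemmas, because it may keep rewarding wrong paths, sometimes with step lengths close to one. Put
$$Y_k=\sum_{i<I}(1-p_k(e_i)),\qquad h=\frac{\beta}{4r(1+\Lambda)} .$$
Then $1-q_k^*\le Y_k\le n(1-q_k^*)$.

**Lemma 7.** *For Algorithm A on an ordered graph, if $Y_k\le h$ and $|T_k-\ell^*|\le\beta$, then $\mathbf E[Y_{k+1}\mid\mathcal F_k]\le(1-\beta b/8)Y_k$.*

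**Proof.** Omit the index $k$. By Lemma 2, the expected increase of $p(e_i)$ is exactly
$$p(e_i)\sum_{f\ne e_i}p(f)\sum_{\sigma\to v_i}\frac{bq(\sigma)}{q(\sigma)+b}\big(D(\sigma e_i)-D(\sigma f)\big),$$
where $f$ ranges over the other edges leaving $v_i$.

We have $D(\sigma e_i)\ge d(\sigma\pi_i^*)-h$, and alignment gives $D(\sigma f)\le d(\sigma\pi_i^*)$. For $\sigma=\sigma_i^*$, Definition 1(b) improves the latter bound by $\beta$. Each weight $bq(\sigma)/(q(\sigma)+b)$ is at most $b$, and the weight of $\sigma_i^*$ is at least $b/2$. The inner sum is thus at least $b\beta/2-rbh\ge b\beta/4$. Use $p(e_i)\ge1/2$ and add over $i$. ∎

**Lemma 8.** *For Algorithm A on an overlapping graph with light lengths, and for any edge $e$ of $\pi^*$,*
$$\mathrm{Err}_A(a)\ge\tfrac12\,\mathbf P\big(p_k(e)\le a^2\text{ for some }k\ge k_0\big)-C\exp(-c/a).$$

**Proof.** Choose $\beta_0>0$ with $F_\pi(\ell^*-\beta_0)\ge\beta_0$ for all $\pi$. Let $J$ be the first $k\ge k_0$ with $p_k(e)\le a^2$. Let $\tau_0$ be the first $k\ge J$ with $T_k<\ell^*-\beta_0$, and let $\chi$ be the first $k\ge J$ at which a path containing $e$ is rewarded. On $[J,\chi]$ the probability $p_k(e)$ does not increase.

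Let $x_k$ be the conditional probability that $\omega_k$ visits the initial node of $e$. If $J\le k<\tau_0$ and $k\le\chi$, then $\chi=k$ has conditional probability at most $x_kp_k(e)$. With conditional probability at least $\beta_0x_k/2$, another edge leaving that node is rewarded, and $p_k(e)$ decreases by at least $ap_k(e)$. Consequently
$$\mathbf 1\{\chi<k\}+\frac{2p_k(e)}{a\beta_0}\mathbf 1\{\chi\ge k\},$$
started at $J$ and stopped at $\tau_0$, is a supermartingale. Given $J<\infty$, the event $\chi<\tau_0$ therefore has probability at most $2a/\beta_0\le1/2$.

By Lemma 4 and $M_k\ge\ell^*$, we have $\mathbf P(\tau_0<\infty)\le C\exp(-c/a)$. If $J<\infty$ and $\chi=\infty$, then $q_k^*\le a^2$ for all $k\ge J$. ∎

**Proof of Theorem 2.** Fix $\eta\le h/(2n^2)$, and take $K$ and $\Omega$ from Lemma 6. Let $\tau$ be the first $k\ge K$ with $Y_k>h$ or $|T_k-\ell^*|>\beta$. By Lemma 7, $(Y_{k\wedge\tau})_{k\ge K}$ is a supermartingale, and
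$$\mathbf E[Y_k;\ \tau>k]\le h(1-\beta b/8)^{k-K}.\tag{5}$$
The right side is summable in $k$, so $q_k^*\to1$ almost surely on $\{\tau=\infty\}$.

On $\Omega$, if $Y_j\le h$ for $K\le j<k$, then $|T_k-\ell^*|\le2\eta+\Lambda h\le\beta$. So on $\Omega$ a finite $\tau$ forces $Y_\tau>h$. With $\mathcal E=\{Y_K\le n\eta,\ \tau<\infty,\ Y_\tau>h\}$, we obtain
$$\mathrm{Err}_A(a)\le\mathbf P(\tau<\infty)\le\mathbf P(\Omega^c)+\mathbf P(\mathcal E).\tag{6}$$
The maximal inequality gives $\mathbf P(\mathcal E)\le n\eta/h$. Letting $a\to0$ and then $\eta\to0$ proves ε-optimality. For the rest of the proof, the lengths are light and $\eta=h/(2n^2)$.

*Proof of (i).* Put $H'=\log(1/b)/(4nr)$ and $K'=\lfloor H'/b\rfloor>K$. Then $\kappa(H')=cb^{1/4}$. By Lemma 3, all path probabilities remain at least $cb^{1/4}$ up to stage $K'$, except with probability $\exp(-cb^{-1/2}/\log(1/b))$.

While this bound holds, the increments of $Y_k$ are $O(b^{3/4})$. On $\mathcal E$ the supermartingale rises by at least $h/2$. Stop it also when the bound on the path probabilities fails, and apply the Azuma–Hoeffding inequality. This yields
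$$\mathbf P(\mathcal E,\ \tau\le K')\le2\exp\big(-cb^{-1/2}/\log(1/b)\big).$$
By the maximal inequality from stage $K'$ and (5),
$$\mathbf P(\mathcal E,\ \tau>K')\le(1-\beta b/8)^{K'-K}\le Cb^{\beta/(32nr)}.$$
Insert these bounds in (6).

*Proof of (ii).* By Lemma 2 and Definition 1(b), the process $u_k=1-q_k^*$ satisfies the hypothesis of Lemma 1 between $K$ and $\tau$. On $\mathcal E$ we have $u_K\le h/(2n)$ and $u_\tau>h/n$. Hence $\mathbf P(\mathcal E)\le\exp(-\beta h/(2na))$, which proves the upper bound.

For the lower bound, take $\beta_0$ as in Lemma 8. Let $\mathbf Q$ be the law of the process in which each path is drawn conditionally on not being $\pi^*$. Under $\mathbf Q$, every reward multiplies $q_k^*$ by $1-a$. Thus $\mathbf E_{\mathbf Q}[q^*_{k+1}\mid\mathcal F_k]\le(1-a\beta_0)q_k^*$ whenever $T_k\ge\ell^*-\beta_0$. By Lemma 4, this condition holds for all $k\ge k_0$ with $\mathbf Q$-probability at least $3/4$. Markov's inequality now shows that $\sum_kq_k^*\le k_0+4/(a\beta_0)$ with $\mathbf Q$-probability at least $1/2$. Since $q_k^*\le q_0^*<1$,
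$$\mathbf P(\pi^*\text{ is never drawn})=\lim_{k\to\infty}\mathbf E_{\mathbf Q}\prod_{j<k}(1-q_j^*)\ge\exp(-C/a).$$
On this event $q_k^*$ never increases.

*Proof of (iii).* Let $v_i$ be a junction. Choose a prefix $\sigma\ne\sigma_i^*$ ending at $v_i$ and an edge $f\ne e_i$ leaving $v_i$. Since $\sigma$ leaves $\pi^*$ somewhere, $q_k(\sigma)\le Y_k$ for all $k$.

Put $K''=K+\lceil32\log(1/a)/(\beta b)\rceil$. By (5) and the bound on $\mathbf P(\tau<\infty)$ obtained in (i), with probability tending to one we have $\tau>K''$ and $Y_{K''}\le a^3$. Decreasing $\beta$ at the outset if necessary, we may assume that $F_\pi(\ell^*-\beta)\ge\beta$ for all $\pi$. By the second claim of Lemma 3, all paths have probability at least $a^C$ at stage $K''$, with probability at least $1/2$.

These events therefore hold together with probability at least $1/3$. Given them, a path beginning with $\sigma f$ is drawn and rewarded at stage $K''$ with probability at least $\beta a^C$. By (1) this makes $p_{K''+1}(e_i)\le q_{K''}(\sigma)/b\le a^2$. Lemma 8 completes the proof. ∎

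## 4. Examples

We give exact examples in place of simulations. Initial probabilities are uniform. Parallel edges can be removed from these examples by appending a separate edge of length 1 to each of them.

**The graph of Beigy and Meybodi.** The five-node graph analysed in [1] has shortest path $(1,2,3,4,5)$ and contains the edges $(1,3)$ and $(3,5)$. Node 3 is therefore a junction. For gamma lengths with a common scale that make this path shortest, Theorem 2 gives $a^C\le\mathrm{Err}_A(a)\le Ca^c$. The argument in [1] ends with a bound on the success probability of the form $(1-\exp(-xq_0^*/a))/(1-\exp(-x/a))$. No such bound can hold with a fixed $x>0$. On the same instance, Algorithm B is ε-optimal by Theorem 1.

**Distributions that are not ordered.** The next result shows that the comparison in Definition 1(a) cannot be replaced by a weaker comparison of two distributions.

**Theorem 3.** *Let $X$ and $X'$ be positive random variables with $\mathbf EX<\mathbf EX'<\infty$, and suppose that $F_X(x)<F_{X'}(x)$ for some $x$. There is a graph on which $\mathrm{Err}_A(a)\to1$ as $a\to0$. It consists of one edge followed by $r$ parallel edges, of which one is distributed as $X$ and the others as $X'$.*

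**Proof.** By right continuity, $F_{X'}-F_X\ge2\beta$ on some interval $[x_1-w,x_1+w]$, where $w>0$ and $0<\beta\le1/2$. Give the common edge the length $z$ with probability $1-\beta/2$, and the length $z+2(x_1-\mathbf EX')/\beta$ otherwise. Choose $z$ so that both values are positive.

Every wrong path then has mean length $z+x_1$. If $|T_k-z-x_1|\le w$, its reward probability exceeds that of $\pi^*$ by at least $2\beta(1-\beta/2)-\beta/2\ge\beta$.

Take $r\ge\max\{3,4\Delta/w\}$ and $N=\lfloor1/(2ra)\rfloor$. Up to stage $N$ we have $q_k^*\le3/(2r)$. On $\mathcal G(N,w/2)$, the above condition on $T_k$ holds for $k\ge N$ as long as $q^*$ has stayed below $2/r$. There is no junction, so Lemma 1 applies to $q_k^*$. The probability that $q_k^*$ ever reaches $2/r$ is at most $\mathbf P(\mathcal G(N,w/2)^c)+\exp(-\beta/(2ra))$, which tends to zero. ∎

Two parallel edges can already suffice. Let one have length 1 or 5 with equal probabilities, and let the other have length 1 with probability $3/4$ and 13 otherwise. The means are 3 and 4. For thresholds in $[2,4.5]$ the reward probabilities are $1/2$ and $3/4$, so Lemmas 1 and 4 give $\mathrm{Err}_A(a)\to1$. The same holds if independent uniform noise on $[-1/4,1/4]$ is added to give the lengths densities.

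**Small exponents.** The exponent in Theorem 2(i) must depend on the distributions, even on a fixed graph.

**Theorem 4.** *For every $\gamma>0$ there is an ordered, overlapping graph with three nodes, four edges and lengths in $\{1,2\}$ on which $\mathrm{Err}_A(a)\ge a^\gamma$ for all sufficiently small $a$.*

**Proof.** Put $\epsilon=\min\{\gamma,1\}/10$ and $\lambda=\log(1/a)$. Take edges $e_0,f_0$ from $s$ to $v$ and edges $e_1,f_1$ from $v$ to $t$. Let $\kappa=\kappa(1)$ for this graph, and set
$$C_1=\frac4{\epsilon\kappa},\qquad C_2=2C_1+9,\qquad\epsilon'=\frac{\epsilon}{2C_2}.$$
The probability of length 1 is $3/4$ for $e_0$ and $e_1$, is $3(1-\epsilon)/4$ for $f_0$, and is $3(1-\epsilon')/4$ for $f_1$. All path means lie in $[2.5,2.65]$, and the graph is ordered and overlapping.

By Lemma 4, $T_k\in[2,3)$ for all $k\ge k_0$, except with probability $C\exp(-c/a)$. Outside this event, the algorithm agrees from stage $k_0$ with the process that rewards a path exactly when both its lengths are 1. By Lemma 3, all edge probabilities at stage $k_0$ are at least $\kappa$ with probability at least $1/2$. By Lemma 8 it suffices to show that this second process, started from any such state, reaches $p(e_1)\le a^2$ with probability at least $ca^{9\epsilon}$.

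Index its rewarded stages by $j=0,1,\dots$ Write $x_j=p(f_0)$ and $z_j=p(e_1)$, and let $\xi_j$ indicate the use of $f_0$. Given the past, the two edges of the next rewarded path are independent. The edges $f_0$ and $e_1$ are used with probabilities
$$\frac{(1-\epsilon)x_j}{1-\epsilon x_j}\qquad\text{and}\qquad\frac{z_j}{1-\epsilon'(1-z_j)} .$$
Thus $x_{j+1}=(1-a)x_j+a\xi_j$ is a Markov chain on its own. Given the whole sequence $(\xi_j)$, the step lengths $\alpha_j$ at $v$ are deterministic, and
$$\mathbf E[z_{j+1}\mid z_j]\le(1+2\epsilon'\alpha_j)z_j,\qquad\mathbf E[1-z_{j+1}\mid z_j]\ge(1-\epsilon'\alpha_j)(1-z_j).\tag{7}$$

For either value of $\xi_j$, Lemma 2 gives
$$1-\alpha_j=(1-a)^2\,\frac{x_j(1-x_j)}{x_{j+1}(1-x_{j+1})}.$$
Hence $\sum_{j<k}\alpha_j\le2bk+2\log(1/\kappa)\le C_2\lambda$ for $k\le(C_1+4)\lambda/a$. Over this range,
$$\prod_j(1+2\epsilon'\alpha_j)\le a^{-\epsilon},\qquad\prod_j(1-\epsilon'\alpha_j)\ge a^{\epsilon}.\tag{8}$$

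*Step 1: the edge $f_0$ becomes rare, is used, and then survives.* In the original time scale, Lemma 1 applies to $p(f_0)$ with gap $\epsilon/4$. So, with probability tending to one, $x_j$ stays below $1-\kappa/2$. In that region its conditional mean contracts by a factor of at most $1-a\epsilon\kappa/2$. By Markov's inequality, with probability tending to one it falls to $a^{1+3\epsilon}$ or below within $\lceil C_1\lambda/a\rceil$ steps.

From the first such index, it remains at least $a^{1+3\epsilon}/4$ for $\lfloor1/a\rfloor$ steps. With probability at least $ca^{3\epsilon}$, one of these steps has $\xi_j=1$. Call the first one $J-1$. Then
$$1-\alpha_{J-1}=(1-a)x_{J-1}/x_J\le a^{3\epsilon},\qquad a\le x_J\le2a .$$

Put $N=\lceil3\lambda/a\rceil$, so that $J+N\le(C_1+4)\lambda/a$. Given the past at $J$, we have $\mathbf Ex_{J+N}\ge a(1-a\epsilon)^N\ge a^{1+4\epsilon}$. By Lemma 1, the chance that $x_j>a^{1-\epsilon}$ for some $j\ge J$ is at most $a^2$. The event
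$$x_j\le a^{1-\epsilon}\ \text{ for all }j\ge J,\qquad x_{J+N}\ge a^2$$
therefore has conditional probability at least $(a^{1+4\epsilon}-2a^2)/a^{1-\epsilon}\ge a^{5\epsilon}/2$. Altogether, the events of this step have probability at least $ca^{8\epsilon}$.

*Step 2: the edge $e_1$ is lost.* Fix a sequence $(\xi_j)$ with the properties in Step 1. By (7) and (8), $f_1$ is used at index $J-1$ with probability at least $ca^\epsilon$. Condition on this event, which gives $z_J\le a^{3\epsilon}$.

Let $U_j$ indicate that the path $f_0e_1$ is not used at any index in $[J,j)$. Put
$$P_j=\prod_{J\le i<j,\ \xi_i=1}(1-\alpha_i)=(1-a)^{j-J}x_J/x_j .$$
If $\xi_j=1$ and $U_{j+1}=1$, then $z_{j+1}=(1-\alpha_j)z_j$. Using (7) at the other indices, and then (8), we get
$$\mathbf E[z_jU_j]\le a^{2\epsilon}P_j\qquad(J\le j\le J+N).$$

When $j\ge J$ and $\xi_j=1$, we have $\alpha_j=a/x_{j+1}\ge a^\epsilon$. The sum of $\alpha_jP_j$ over these indices telescopes and is at most 1. Since $e_1$ is used with probability at most $2z_j$,
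$$\mathbf P(U_{J+N}=0)\le2a^{2\epsilon}\sum_{J\le j<J+N,\ \xi_j=1}P_j\le2a^{\epsilon}.$$
Finally, $P_{J+N}\le a^3\cdot2a/a^2=2a^2$, so $\mathbf P(z_{J+N}>a^2,\ U_{J+N}=1)\le2a^{2\epsilon}$. Thus $z_{J+N}\le a^2$ with conditional probability tending to one. The total probability is at least $ca^{9\epsilon}$, as required. ∎

## 5. Conclusion

On acyclic graphs with a unique shortest path, the step rule of Beigy and Meybodi gives ε-optimality under their moving threshold in two cases: when the graph is ordered, and, for all independent positive lengths of finite mean, when paths are scored by averaged edge samples. Without averaging, a rare side route into a junction can erase an optimal action. On ordered, overlapping graphs with exponential moments, this is exactly what separates polynomial from exponentially small error probabilities. With averaging and bounded lengths, the error probability is exponentially small whether or not there are junctions.

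The constants in these results may grow very quickly with the size of the graph. We have not determined the exact polynomial exponent. On graphs with cycles our guarantee uses the layered network, and the variant that disables visited nodes is not analysed here.
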